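\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}^2}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}

\title{Filter Collapse in Deep Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

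\begin{document}
\maketitle

\noindent\emph{Abstract.}
We study the square loss of a linear convolutional network (LCN) with one channel, stride one, and a large number $L$ of layers. It has been predicted that training such a network often produces repeated filters. We determine how far this repetition goes. Suppose that the labels carry Gaussian noise, and that the signal-to-noise ratio and the condition number of the inputs are at most polynomial in $L$. Then, with high probability, \emph{every} non-zero critical point of a network with filters of size two has only $O(\log L)$ distinct filters up to scaling. For arbitrary bounded filter sizes, the filters at any local minimum have only $O(\log^2L)$ distinct real roots altogether. Both bounds are sharp. We then count local minima. For white inputs, a Gaussian target, and any fixed filter size of at least three, they represent $\exp(\Theta(\log^3L))$ distinct functions with high probability. For filter size three, where the target can be fitted exactly, that many occur near each loss level between a perfect fit and the loss of the zero function. The upper bounds follow from an entropy estimate for spaces of polynomials with prescribed real roots. The lower bound on the count uses Blaschke products and the second moment method.

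\medskip
\noindent\emph{Key words.} Linear network, convolution, repeated filters, spurious local minimum, real-rooted polynomial, multiple root locus, metric entropy, Blaschke product.

\medskip
\noindent\emph{AMS subject classifications.} 68T07, 14P10, 26C10, 41A46, 60G15, 90C26.

\section{Introduction}

A single-channel convolutional network of depth $L$ has $L$ filters, which are trained as independent parameters. Nothing in the architecture or in the loss asks two of them to agree. Kohn, Merkh, Mont\'ufar and Trager~\cite{KMMT} found that in \emph{linear convolutional networks} (LCNs) they tend to agree nonetheless. For one-dimensional signals and stride one, the filters can be read as polynomials, and the network computes their product. At a critical point of the square loss that is not a global minimum, two of these polynomials must have a common root. From this fact and from experiments with up to four layers, those authors predicted that training is biased towards repeated filters, or repeated factors of filters.

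Their theorem guarantees one coincidence among $L$ layers. It leaves open whether repetition is a marginal effect or the dominant feature of a deep network. It also leaves open how many of the possible coincidence patterns carry local minima, and how bad these minima are. We answer these questions. For filters of size two, the $L$ layers of any non-zero critical point are rescaled copies of $O(\log L)$ filters. This holds even when the data come from a network with $L$ distinct filters, up to polynomially small noise. We call this phenomenon \emph{filter collapse}.

\paragraph{Main results}
In Section~\ref{sec:setup} we describe the setting. The architecture, the inputs, and the noiseless labels are arbitrary, as long as the inputs determine the end-to-end filter. They enter our bounds through one number $J$. It is the logarithm of the product of the end-to-end filter size, the condition number, and the signal-to-noise ratio.

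In Section~\ref{sec:entropy} we bound the metric entropy of the family of linear spaces that consist of the multiples of a real-rooted polynomial (Theorem~\ref{thm:entropy}). The bound is polylogarithmic in the degree.

In Section~\ref{sec:collapse} we prove the collapse theorem (Theorem~\ref{thm:collapse}). With probability at least $1-e^{-J^2}$, every local minimum with $m$ non-real roots has $O(J\log(2+m/J))$ distinct real roots. The same holds for the limit of gradient flow from almost every initialization. For filter size two this gives $O(J)$ distinct filters at every non-zero critical point. We show that this is optimal and extend it to general smooth losses.

In Section~\ref{sec:count} we count local minima in function space. For a Gaussian target and any fixed filter size $k\ge3$, their number is $\exp(\Theta(\log^3L))$ with probability tending to one (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The loss of each is essentially the number of its repeated roots. For $k=3$ the network represents every filter of its end-to-end size, and yet it has local minima that explain an arbitrarily small fraction of the target.

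In Section~\ref{sec:construction} we construct these local minima. They have $\Omega(\log^2L)$ distinct shared real roots, so the collapse theorem is also sharp for $k\ge3$.

\paragraph{Overview of previous works}
\emph{Loss surface.}
The square loss of a fully-connected linear network has no non-global local minima \cite{BH,Kawaguchi,TKB}. The work \cite{KMMT} identified the critical points of stride-one LCNs with critical points on multiple root loci, and exhibited a non-global local minimum of a two-layer network. It bounded the number of critical points by a sum of Euclidean distance degrees \cite{DHOST,LS}. For filter size two, that sum has one term for each of the $\exp(\Theta(\sqrt L))$ partitions of $L$. Larger strides were treated in \cite{KMST}, and complex critical points were counted in \cite{Shahverdi}. We know of no earlier result that forces more than a bounded number of coincidences between layers, or that gives the growth of the number of local minima with the depth.

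\emph{Gradient dynamics.}
Gradient flow on an LCN converges to a critical point \cite{DRT}. Its Riemannian description, and the fact that it generically avoids the zero function, are studied in \cite{AKR}. Our results describe the limits.

\emph{Few distinct parameters.}
Real-rooted polynomials with non-negative coefficients encode Poisson binomial distributions. Small covers of these were built by matching moments in \cite{DP,DKS1}. Every such distribution is $\varepsilon$-close to one with $O(\log(1/\varepsilon))$ distinct parameters \cite{DKS2}. Our entropy bound adapts the method of these papers, which groups the roots by scale and matches power sums on the effective support of the Fourier transform. Those are approximation results, whereas collapse is an exact property of all critical points. The closest statement of that kind is the self-regularization theorem of Polyanskiy and Wu~\cite{PW}: the nonparametric maximum likelihood estimator of a subgaussian Gaussian mixture has $O(\log N)$ atoms. Their problem is convex, and their proof counts zeros of an analytic function. The use of noise to exclude a thin set of bad instances is familiar from smoothed analyses of low-rank factorization \cite{PJB}.

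\emph{Random landscapes.}
Spherical spin glasses have exponentially many local minima. This was shown in expectation in \cite{ABC} and by a second moment argument in \cite{Subag}. They have been proposed as models of deep networks \cite{CHMBL}. We also use a second moment, taken over multiplicity patterns, and find a count that is superpolynomial but far from exponential.

\paragraph{Notation}
We write $R_d=\RR[\mathsf x,\mathsf y]_d$ for the binary forms of degree $d$. We identify them with polynomials of degree at most $d$ in $z=\mathsf x/\mathsf y$. Roots are taken in the projective line, and $\infty$ counts as a real root. The norm $\|\cdot\|$ is the Euclidean norm of the coefficients, which is the normalized $L^2$ norm on the unit circle. The supremum on that circle is $\|\cdot\|_\infty$, so $\|P\|\le\|P\|_\infty\le\sqrt{d+1}\,\|P\|$ on $R_d$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

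\section{Linear convolutional networks with noisy labels}\label{sec:setup}

We consider one-dimensional convolutions with one channel, stride one, and filter sizes $k_1,\dots,k_L\ge2$, where $L\ge2$. We identify the $l$-th filter with a form $w_l\in R_{k_l-1}$. Composition of convolutions is multiplication of forms \cite[Proposition~2.6]{KMMT}. Hence the end-to-end filter of $\theta=(w_1,\dots,w_L)$ is
\[
\mu(\theta)=w_L\cdots w_1\in R_n,\qquad n=\sum_{l=1}^L(k_l-1).
\]

Let $X\in\RR^{d_0\times N}$ and $Y\in\RR^{d_L\times N}$ be data matrices, where $d_0=d_L+n$. Let $W_P$ be the $d_L\times d_0$ convolutional matrix with filter $P\in R_n$. We assume that the linear map $P\mapsto W_PX$ is injective, and we write $\kappa$ for the ratio of its largest and smallest singular values. If $X$ has rank $d_0$, then $\kappa$ is at most the condition number of $X$. The Frobenius norm $\|P\|_X=\|W_PX\|$ defines an inner product on $R_n$. Up to an additive constant, the square loss is
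\[
\cL(\theta)=\|\mu(\theta)-u\|_X^2,
\]
where the \emph{target} $u\in R_n$ is the least squares solution of $W_uX\approx Y$. We call the inputs \emph{white} if $\|\cdot\|_X=\|\cdot\|$. Up to scaling, this holds when $XX^\top$ is a multiple of the identity.

We fix $X$ and $Y_0$ and let $Y=Y_0+\sigma\Xi$, where $\sigma>0$ and $\Xi$ has independent standard normal entries. Then $u=u_0+\sigma\xi$, where $u_0$ is deterministic and $\xi$ is a standard Gaussian vector of the Euclidean space $(R_n,\|\cdot\|_X)$. We set
\begin{equation}\label{eq:J}
S=\frac{\|u_0\|_X}{\sigma},\qquad J=\big\lceil\log\big(\kappa\,(n+1)(S+2)\big)\big\rceil .
\end{equation}

\begin{example}\label{ex:gauss}
Let $X$ have independent standard normal entries and $N\ge2d_0$ columns. Let $Y_0=W_{u_0}X$ with $\|u_0\|=1$, and let $\sigma\le 1$. With high probability $\kappa=O(1)$ and $S=O(\sqrt{Nd_L}/\sigma)$. Thus $J=O(\log(N/\sigma))$. This is $O(\log L)$ if $N$ and $1/\sigma$ are polynomial in $L$.
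\end{example}

A critical point $\theta$ is \emph{non-zero} if $\mu(\theta)\ne0$. It is \emph{second-order} if the Hessian of $\cL$ at $\theta$ is positive semidefinite. Every local minimum is second-order.

Let $P$ be a non-zero form with $r$ distinct complex roots. We write $\rad P\in R_r$ for the product of its distinct irreducible factors, and
\[
T(P)=\frac{P}{\rad P}\,R_r .
\]
This is the tangent space to the multiple root locus through $P$. If $P=\mu(\theta)$ and $p$ is an irreducible factor of $P$, then $p$ divides some filter. So $(P/p)R_{\deg p}$ lies in the image of $d\mu(\theta)$. By partial fractions these spaces span $T(P)$. This recovers \cite[Theorem~5.2]{KMMT}: at every non-zero critical point,
\begin{equation}\label{eq:crit}
u-P\ \perp_X\ T(P).
\end{equation}
We need three further facts. They follow from dimension counts like the one in \cite[Theorem~5.4]{KMMT}.

\begin{lemma}\label{lem:generic}
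For almost every $u\in R_n$ the following hold.
\begin{enumerate}
\item[a)] Only finitely many $P\ne0$ satisfy \eqref{eq:crit}.
\item[b)] At a non-zero second-order critical point, all non-real roots of $\mu(\theta)$ are simple.
\item[c)] No second-order critical point has exactly one zero filter. Every local minimum is non-zero.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The forms with $r$ distinct roots make up a semi-algebraic set of dimension at most $r+1=\dim T(P)$. So the pairs $(P,u)$ satisfying \eqref{eq:crit} form a semi-algebraic set of dimension at most $n+1$. Its fiber over almost every $u$ is finite.

b) Let $p$ be an irreducible quadratic with $p^2\mid P$, and consider the functional $\varphi(f)=\langle u-P,fP/p^2\rangle_X$ on $R_4$. The space $(P/p^2)R_4$ is not contained in $T(P)$. Hence the pairs $(P,u)$ that satisfy \eqref{eq:crit} and have $\varphi=0$ for some such $p$ form a set of dimension at most $n$. We may therefore assume $\varphi\ne0$.

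If $p^2$ divided one filter, criticality would give $\varphi=0$. So $p$ divides two filters. For $a\in R_2$, replace this factor by $p+\tau a$ in one of them and by $p-\tau a$ in the other. The product becomes $P-\tau^2a^2P/p^2$, and the loss changes by $2\tau^2\varphi(a^2)+O(\tau^4)$. By \eqref{eq:crit}, $\varphi$ vanishes on $pR_2$. Thus $\varphi(f)=\operatorname{Re}(\beta f(z_0))$, where $z_0$ is a root of $p$ and $\beta\ne0$. Since $a(z_0)^2$ takes every complex value, $\varphi(a^2)<0$ for some $a$. So the point is not second-order.

c) Suppose that $w_1=0$ and $Q=w_2\cdots w_L\ne0$. Move $w_1$ with velocity $a$, and move the other filters so that $Q$ has velocity $\dot Q\in T(Q)$. The second-order term of the loss is $\|aQ\|_X^2-2\langle u,a\dot Q\rangle_X$. Since $\dot Q$ can be rescaled, this is always non-negative only if $u\perp_X(Q/\rad Q)R_{r+k_1-1}$, where $r$ is the number of distinct roots of $Q$. That space has dimension $r+k_1$ and depends on $r$ parameters. This excludes almost every $u$. Finally, let a local minimum have a zero filter. Small changes of the other filters keep the loss constant, so they produce a local minimum with exactly one zero filter.
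\end{proof}

\section{Real roots and metric entropy}\label{sec:entropy}

For $0\le m\le n$ we consider the following family of subspaces of $R_n$:
\[
\cV_{n,m}=\{\,gR_m\colon g\in R_{n-m}\setminus\{0\}\text{ has only real roots}\,\}.
\]
The distance $d(V,V')$ of two subspaces of equal dimension is the operator norm of the difference of their orthogonal projections. Equivalently, it is the maximum of $\dist(v,V')$ over unit vectors $v\in V$. In this section we use the norm $\|\cdot\|$, and $J$ is any integer with $J\ge\log(n+1)$.

\begin{theorem}\label{thm:entropy}
The family $\cV_{n,m}$ can be partitioned into at most $\exp\big(CJ^2\log(2+m/J)\big)$ sets of diameter at most $e^{-J}$.
\end{theorem}

The family has dimension $n-m$. At resolution $e^{-J}$, however, it is no larger than a ball of dimension $O(J\log(2+m/J))$. For example, at polynomial resolution the real-rooted forms of degree $n$ have $O(\log n)$ degrees of freedom. We prepare the proof with two lemmas.

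\begin{lemma}\label{lem:lip}
Let $p,p'\in R_1$ have norm one, and let $Q\in R_{n-1}$. Then $\|pQ-p'Q\|\le2n\|p-p'\|\,\|pQ\|$.
\end{lemma}

\begin{proof}
Write $p=p_0+p_1z$. By reversing coefficients we may assume $|p_0|\ge|p_1|$. Then $Q$ is the truncation of $p_0^{-1}\sum_{j<n}(-p_1z/p_0)^j\,pQ$ to degree $n-1$. So $\|Q\|\le\sqrt2\,n\|pQ\|$. Moreover $\|p-p'\|_\infty\le\sqrt2\,\|p-p'\|$.
\end{proof}

On the upper half circle $z=e^{\ii\omega}$, $0\le\omega\le\pi$, we use the coordinates $y=\tan(\omega/2)$ and $x=y^2/(1+y^2)$. Every real linear form is a multiple of
\[
p_\rho=\rho(z+1)+(z-1)=(z+1)(\rho+\ii y)\quad(\rho\in\RR),\qquad\text{or of}\qquad p_\infty=z+1 .
\]
We have $|p_\rho|^2=4(\rho^2(1-x)+x)$ and $|p_\infty|^2=4(1-x)$. The substitution $z\mapsto-z$ acts on these moduli by $\rho\mapsto1/\rho$, $y\mapsto1/y$, $x\mapsto1-x$. The next lemma shows that only a short range of scales of $y$ matters.

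\begin{lemma}\label{lem:window}
Put $M=2+m/J$ and $K=500M^2$. For every non-zero real-rooted $g\in R_{n-m}$ there is $y_0$ with $1/(n+1)\le y_0^2\le n+1$ such that the following hold for all $h\in R_m$.
\begin{enumerate}
\item[a)] If at least $J$ linear factors of $g$ have $|\rho|\le y_0/K$, then $|gh|\le e^{-J}\|gh\|_\infty$ for $y\le y_0/K$.
\item[b)] If at least $J$ linear factors of $g$ have $|\rho|\ge Ky_0$, then $|gh|\le e^{-J}\|gh\|_\infty$ for $y\ge Ky_0$.
\end{enumerate}
Here factors are counted with multiplicity.
\end{lemma}

\begin{proof}
The functions $G=|g|^2$ and $H=|h|^2$ are polynomials in $x$. We have $\deg H\le m$, and $G$ is positive and log-concave on $(0,1)$. By the extremal property of the Chebyshev polynomial $T_m$, for every interval $I$ and every $x$ at distance at most $v|I|$ from $I$,
\begin{equation}\label{eq:cheb}
H(x)\le T_m(1+2v)\max_I|H|\le e^{2m\sqrt v}\max_I|H| .
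\end{equation}
Let $x_0\in(0,1)$ be the unique maximizer of $G(x)x^J(1-x)^J$, and let $y_0^2=x_0/(1-x_0)$. Then
\begin{equation}\label{eq:x0}
(\log G)'(x_0)=\frac{J}{1-x_0}-\frac{J}{x_0}.
\end{equation}
Each factor contributes at most $1/x_0$ to the left side. This gives $y_0^2\le(n+J)/J\le n+1$. The choice of $y_0$ is compatible with $z\mapsto-z$. So the lower bound on $y_0$ follows, and it suffices to prove a). Let $y\le y_0/K$.

\emph{Case 1: $\varepsilon:=1-x_0\le1/(72M^2)$.} Write $1-x=v\varepsilon$. Since $y_0^2\le1/\varepsilon$, we have $1-x=1/(1+y^2)\ge\min(1/2,K^2\varepsilon/2)$. So $v\ge36M^2$. By \eqref{eq:x0} and concavity, $(\log G)'\ge2J/(3\varepsilon)$ on $(0,x_0]$. With $I=[1-2\varepsilon,1-\varepsilon]$ this gives $G(x)\le e^{-2J(v-2)/3}\min_IG$. Also $2m\sqrt v\le2MJ\sqrt v\le Jv/3$. By \eqref{eq:cheb},
\[
G(x)H(x)\le e^{-J(v-4)/3}\max_IGH\le e^{-2J}\max_IGH .
\]

\emph{Case 2: $1-x_0>1/(72M^2)$.} Let $I=[x_0/M^2,x_0]$. We have $x\le y_0^2/K^2\le72M^2x_0/K^2$, so $x$ lies to the left of $I$. Write $G=G_0G_1$, where $G_0$ is the product of $J$ factors $\rho^2(1-x)+x$ with $|\rho|\le y_0/K$. Each of them is at most $2y_0^2/K^2$ at $x$, and at least $x_0/M^2$ on $I$. Hence
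\[
G_0(x)\le(144M^4/K^2)^J\min_IG_0\le e^{-7J}\min_IG_0 .
\]
The function $G_1$ is log-concave, and $(\log G_1)'(x_0)\ge-2J/x_0$ by \eqref{eq:x0}. So $G_1(x)\le e^{2J}\min_IG_1$. Finally, \eqref{eq:cheb} with $v=4/(3M^2)$ gives $H(x)\le e^{3J}\max_IH$. The product of the three bounds is $G(x)H(x)\le e^{-2J}\max_IGH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
It suffices to achieve diameter $Ce^{-J/2}$, because we can then replace $J$ by a constant multiple. By Lemma~\ref{lem:lip}, we can round all linear factors of $g$ to a fixed set of $Cn^2e^J$ forms while moving $gR_m$ by at most $e^{-J}$. We assume that this has been done. We assign a code to $g$ and show that equal codes give close subspaces.

\emph{Groups.} Take $y_0$ from Lemma~\ref{lem:window}. Let $y_-$ be the largest integer power of two with $y_-\le y_0/K$. Let $y_+$ be the smallest one with $y_+\ge Ky_0$. The factors with $|\rho|\le y_-/2$ form the \emph{low} group, and those with $|\rho|>2y_+$ form the \emph{high} group. We group the other factors by the dyadic interval $\pm(2^j,2^{j+1}]$ that contains $\rho$. There are at most $C\log M\le CJ$ groups.

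Call the low or the high group \emph{short} if it has fewer than $J$ members. Let $\Omega$ be the interval $[y_-,y_+]$, extended to $0$ if the low group is short and to $\infty$ if the high group is short. By Lemma~\ref{lem:window},
\begin{equation}\label{eq:outside}
|gh|\le e^{-J}\|gh\|_\infty\quad\text{outside }\Omega,\text{ for all }h\in R_m .
\end{equation}
For a dyadic group with midpoint $\rho_0$, the low group, and the high group, we write $\rho+\ii y$ respectively as
\[
(\rho_0+\ii y)\Big(1+\frac{\rho-\rho_0}{\rho_0}\cdot\frac{\rho_0}{\rho_0+\ii y}\Big),\qquad
\ii y\Big(1+\frac{\rho}{y_-}\cdot\frac{y_-}{\ii y}\Big),\qquad
\rho\Big(1+\frac{y_+}{\rho}\cdot\frac{\ii y}{y_+}\Big).
\]
Thus, in a group that is not short, each factor is a real constant times $\varphi(y)(1+v\chi(y))$. The functions $\varphi$ and $\chi$ depend only on the group, $|\chi|\le1$ on $\Omega$, and $v\in[-\frac12,\frac12]$. For $\rho=\infty$ we take $v=0$.

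\emph{The code.} We record $y_\pm$, the size of each group, and the members of the short groups. For every other group we record the power sums $\sum v^j$, $1\le j\le5J$, rounded down to multiples of $e^{-3J}$. There are $O(J^2)$ choices of $y_\pm$ and at most $e^{CJ^2}$ possibilities for each group. So there are at most $\exp(CJ^2\log M)$ codes.

\emph{Equal codes.} Let $g$ and $\tilde g$ have the same code, and hence the same $\Omega$. In $\tilde g/g$ the short groups and the functions $\varphi$ cancel. Expand $\sum\log(1+v\chi)$ in powers of $\chi$. For each group, the two expansions differ on $\Omega$ by at most $5Je^{-3J}+2n2^{-5J}\le7e^{-2J}$. Summing over the groups and rescaling $\tilde g$ by a real constant, we obtain $|\tilde g-g|\le Ce^{-J}|g|$ on $\Omega$.

Let $h\ne0$. By \eqref{eq:outside}, the supremum of $|\tilde gh|$ is attained in $\Omega$. So $\|\tilde gh\|_\infty\le C\|gh\|_\infty$. Using \eqref{eq:outside} for both forms outside $\Omega$, we conclude that
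\[
\|gh-\tilde gh\|\le Ce^{-J}\|gh\|_\infty\le C\sqrt{n+1}\,e^{-J}\|gh\|\le Ce^{-J/2}\|gh\|.\qedhere
\]
\end{proof}

\section{Filter collapse}\label{sec:collapse}

We return to the setting of Section~\ref{sec:setup}, with $J$ as in \eqref{eq:J}. We state the results first and give the proofs at the end of the section.

\begin{theorem}\label{thm:collapse}
For every stride-one architecture, the following holds with probability at least $1-e^{-J^2}$. Let $\theta$ be any non-zero second-order critical point of $\cL$, and let $m$ be the number of non-real roots of $\mu(\theta)$. Then these roots are simple, and $\mu(\theta)$ has at most
\[
CJ\log(2+m/J)
\]
distinct real roots. If all filters have size two, this holds for every non-zero critical point.
\end{theorem}

A filter of size two is determined up to scaling by its root, which is real. A filter of even size always has a real root. This gives the following consequence.

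\begin{corollary}\label{cor:filters}
With probability at least $1-e^{-J^2}$, the following hold.
\begin{enumerate}
\item[a)] If all filters have size two, every non-zero critical point has at most $CJ$ distinct filters up to scaling.
\item[b)] For any filter sizes, the filters of a local minimum have at most $CJ\log n$ distinct real linear factors altogether, up to scaling. Each filter of even size is divisible by one of them, and no other irreducible factor is shared by two layers.
\end{enumerate}
\end{corollary}

In Example~\ref{ex:gauss}, a network with filters of size two therefore learns $O(\log(N/\sigma))$ distinct filters, whatever the teacher $u_0$. At a fixed noise level, it needs exponentially many samples before a constant fraction of its layers can be pairwise different. Since the theorem covers all second-order critical points at once, it applies to training.

\begin{corollary}\label{cor:flow}
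With probability at least $1-e^{-J^2}$, gradient flow on $\cL$ converges, from almost every initialization, to a point that satisfies the conclusion of Theorem~\ref{thm:collapse}.
\end{corollary}

The next result shows that Corollary~\ref{cor:filters}~a) is optimal at all signal-to-noise ratios $S\ge L^2$. That part b) is attained will follow from Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:sharp}
Let all filters have size two, let the inputs be white, and let $L$ be large. For every $S\ge L^2$ there is a real-rooted $u_0$ with $\|u_0\|=\sigma S$ such that, with probability at least $1-e^{-L/2}$, every global minimum has at least $c\min(L,J)$ distinct filters up to scaling.
\end{proposition}

For filters of size two, collapse needs neither the square loss nor convexity. Label noise is then replaced by a small random linear term.

\begin{proposition}\label{prop:general}
Let all filters have size two. Let $\ell_0\colon R_n\to\RR$ be differentiable, with $\beta$-Lipschitz gradient on the ball $\|P\|\le\varrho$. Let $\ell(P)=\ell_0(P)+\sigma\langle\xi,P\rangle$ with $\xi$ standard Gaussian. Define $J$ by \eqref{eq:J} with $\kappa=1$ and $S=(\|\nabla\ell_0(0)\|+\beta\varrho)/\sigma$. With probability at least $1-e^{-J^2}$, every critical point of $\ell\circ\mu$ with $0<\|\mu(\theta)\|\le\varrho$ has at most $CJ$ distinct filters up to scaling.
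\end{proposition}

The idea behind Theorem~\ref{thm:collapse} is as follows. Each distinct real root imposes one linear condition on the target, and it supplies one parameter with which to meet that condition. A dimension count therefore gives nothing. But by Theorem~\ref{thm:entropy} only a few of these parameters are effective, whereas all the conditions are.

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Almost surely Lemma~\ref{lem:generic} applies, so the non-real roots are simple. For filter size two there are none. Fix $m$ and put $s=\lceil C_0J\log(2+m/J)\rceil$, where $C_0$ is a large absolute constant.

Suppose that some $P=gh$ satisfies \eqref{eq:crit}, where $h\in R_m$ has simple non-real roots and $g$ is real-rooted with at least $s$ distinct roots. Let $q$ be a product of $s$ distinct linear factors of $g$, and put
\[
V=gR_m\in\cV_{n,m},\qquad V'=(g/q)R_{m+s}\in\cV_{n,m+s}.
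\]
Then $P\in V\subset V'\subset T(P)$. Write $\Pi$ for orthogonal projections with respect to $\|\cdot\|_X$. By \eqref{eq:crit} we have $\Pi_Vu=P=\Pi_{V'}u$, so
\begin{equation}\label{eq:kill}
(\Pi_{V'}-\Pi_V)u=0 .
\end{equation}

Apply Theorem~\ref{thm:entropy} with $5J$ to both families. This partitions the set of all nested pairs in $\cV_{n,m}\times\cV_{n,m+s}$ into cells. For $C_0$ large, the logarithm of their number is at most
\[
CJ^2\big(\log(2+m/J)+\log(1+s/J)\big)\le Js/2 .
\]
Fix one nested pair in each cell, independently of $u$. Let $V_*\subset V'_*$ be the one in the cell of $(V,V')$. Passing from $\|\cdot\|$ to $\|\cdot\|_X$ multiplies distances of subspaces by at most $\kappa$. Outside an event of probability $e^{-2J^2}$, Gaussian concentration gives $\|u\|_X\le\sigma(S+\sqrt{n+1}+2J)\le2\sigma e^J$. Then \eqref{eq:kill} implies
\begin{equation}\label{eq:small}
\|(\Pi_{V'_*}-\Pi_{V_*})u\|_X\le2\kappa e^{-5J}\cdot2\sigma e^J\le\sigma e^{-J}.
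\end{equation}
The operator on the left is the orthogonal projection onto a fixed space of dimension $s$. The $s$ coordinates of $u$ in an orthonormal basis of that space are independent normal variables of variance $\sigma^2$. Hence \eqref{eq:small} has probability at most $e^{-Js}$, whatever $u_0$ is. Summing over the cells and over $m$, the failure probability is at most
\[
e^{-2J^2}+(n+1)\,e^{-C_0J^2(\log2)/2}\le e^{-J^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
The loss bounds $\|\mu(\theta)\|$, so every trajectory converges to a critical point \cite[Theorem~3.4]{DRT}. The initializations from which a gradient flow converges to a critical point with a negative Hessian eigenvalue form a null set \cite{BRTW}. The differences $\|w_i\|^2-\|w_j\|^2$ are constant along the flow \cite[Proposition~5.13]{KMMT}. For almost every initialization they are non-zero for all $i\ne j$, so the limit has at most one zero filter. By Lemma~\ref{lem:generic}~c) it has none, and Theorem~\ref{thm:collapse} applies.
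\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $n=L$. Let $r=\min(n,\lfloor\frac18\log S\rfloor)$, so that $r\ge c\min(L,J)$. Let $Q=\prod_{j=1}^r(z-\frac{2j-1}{4r})\in R_n$, with its other roots at $\infty$, and let $u_0=\sigma SQ/\|Q\|$. At the points $z_i=i/(2r)$, $0\le i\le r$, the signs of $Q$ alternate, and
\[
|Q(z_i)|\ge(4r)^{-r}\,i!\,(r-i)!\ge(8e)^{-r}.
\]
Since $\|Q\|\le(3/2)^r$, we get $|u_0(z_i)|\ge\sigma Se^{-4r}\ge\sigma n$. With probability at least $1-e^{-n/2}$ we have $\|\xi\|\le2\sqrt{n+1}$. The network represents $u_0$, so the end-to-end filter $P$ of a global minimum satisfies $\|P-u_0\|\le2\sigma\|\xi\|$. As $|z_i|\le\frac12$, this gives $|P(z_i)-u_0(z_i)|\le8\sigma\sqrt{n+1}<\sigma n$. So $P$ changes sign $r$ times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $s=\lceil C_0J\rceil$. If $P=\mu(\theta)$ has $s$ distinct linear factors with product $q$, then $V'=(P/q)R_s\subset T(P)$. Criticality gives $\Pi_{V'}(\nabla\ell_0(P)+\sigma\xi)=0$. Apply Theorem~\ref{thm:entropy}, with a constant multiple of $J$, to $\RR P\in\cV_{n,0}$ and $V'\in\cV_{n,s}$, and discretize the scale of $P$. This splits the pairs $(P,V')$ into at most $\exp(CJ^2\log(2+s/J))\le e^{Js/2}$ cells, within which $P$ varies by at most $\varrho e^{-5J}$ and $V'$ by at most $e^{-5J}$. If $\|\xi\|\le\sqrt{n+1}+2J$, the fixed representative $(P_*,V'_*)$ of the cell satisfies $\|\Pi_{V'_*}(\nabla\ell_0(P_*)+\sigma\xi)\|\le\sigma e^{-J}$. This has probability at most $e^{-Js}$, and we conclude as for Theorem~\ref{thm:collapse}.
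\end{proof}

\section{The number of local minima}\label{sec:count}

Local minima can be rescaled, and their factors can be exchanged between layers. As in \cite{KMMT}, we therefore count in function space. Let $\cN$ be the number of distinct end-to-end filters $\mu(\theta)$, where $\theta$ ranges over the local minima of $\cL$.

\begin{theorem}\label{thm:upper}
For every stride-one architecture, $\cN\le\exp(CJ\log^2n)$ with probability at least $1-e^{-J^2}$. If all filters have size two, then with this probability all critical points together have at most $\exp(CJ\log n)$ distinct end-to-end filters.
\end{theorem}

We speak of a \emph{Gaussian target} if the inputs are white and $u$ has independent standard normal coefficients. This is the case $u_0=0$, $\sigma=1$, so $J=O(\log n)$. It can also be read as noiseless data generated by a random teacher filter $u$.

\begin{theorem}\label{thm:lower}
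Fix $k\ge3$, and consider $L$ layers of filter size $k$ with a Gaussian target. Fix $\alpha\in[0,2)$ if $k$ is odd, and let $\alpha=1$ if $k$ is even. With probability tending to one as $L\to\infty$, there are at least $\exp(c\log^3L)$ local minima with distinct end-to-end filters such that
\begin{enumerate}
\item[a)] each has loss $(\alpha+o(1))L$, and
\item[b)] each has at least $c\log^2L$ distinct real roots, every one of which is shared by at least $\sqrt L$ layers.
\end{enumerate}
In particular, $\cN=\exp(\Theta(\log^3L))$ with probability tending to one.
\end{theorem}

\begin{example}
For $k=3$ the network represents every form of degree $2L$ \cite[Theorem~4.1]{KMMT}. So the global minimum has loss zero, while the zero function has loss $\|u\|^2=(2+o(1))L$. For every fixed fraction in $[0,1)$, there are $\exp(\Theta(\log^3L))$ non-global local minima that leave asymptotically that fraction of $\|u\|^2$ unexplained. All of them are caused by the parameterization.
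\end{example}

The loss of a local minimum can be read off from its roots: each repetition costs about one unit.

\begin{proposition}\label{prop:loss}
For a Gaussian target, with probability tending to one as $n\to\infty$,
\begin{equation}\label{eq:dist}
\big|\dist(u,V)-\sqrt{n-m}\big|\le C\log^{3/2}n\qquad\text{for all $m$ and all }V\in\cV_{n,m}.
\end{equation}
Consequently, every local minimum $\theta$ satisfies $|\sqrt{\cL(\theta)}-\sqrt{n-r}|\le C\log^{3/2}n$, where $r$ is the number of distinct roots of $\mu(\theta)$.
\end{proposition}

For even $k$ there are at least $L$ real roots, so $n-r\ge L-O(\log^2L)$ by Theorem~\ref{thm:collapse}. The level $\alpha=1$ in Theorem~\ref{thm:lower} is then the lowest possible one. We now prove the upper bound and the proposition. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:construction}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
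Fix a target for which Lemma~\ref{lem:generic} and Theorem~\ref{thm:collapse} hold. After a real linear change of $(\mathsf x,\mathsf y)$, none of the finitely many solutions of \eqref{eq:crit} vanishes at $\infty$. This changes the inner product, which plays no role below.

Fix $s$ and positive multiplicities $\lambda_1,\dots,\lambda_s$ with sum at most $n$. For $t\in\RR^s$ let $g_t=\prod_i(z-t_i)^{\lambda_i-1}$. Let $g_th_t$ be the projection of $u$ onto the multiples of $g_t$ in $R_n$. By Cramer's rule, the coefficients of $h_t$ are rational functions of $t$ of degree $O(n^2)$, with a common denominator that has no real zeros. Let $Z$ be the set of $t$ with distinct entries for which $h_t$ is non-zero, is square-free, and vanishes at every $t_i$.

Every solution of \eqref{eq:crit} whose real roots have multiplicities $\lambda$ and whose non-real roots are simple equals $g_th_t$ for some $t\in Z$. Conversely, for $t\in Z$ the form $g_th_t$ solves \eqref{eq:crit}, and the $t_i$ are among its roots. So $Z$ is finite. It is defined by equations and one inequation of degree $O(n^3)$, and an extra variable turns the inequation into an equation. A real algebraic subset of $\RR^{s+1}$ defined in degree at most $d$ has at most $d(2d-1)^{s}$ connected components \cite{Milnor}. Hence $|Z|\le(Cn^3)^{s+1}$.

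There are at most $n^s$ choices of $\lambda$. By Theorem~\ref{thm:collapse} we need only $s\le CJ\log n$, and only $s\le CJ$ for filter size two.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
For fixed $V\in\cV_{n,m}$, the distance $\dist(u,V)$ is the norm of a standard Gaussian vector of dimension $n-m$. It differs from $\sqrt{n-m}$ by more than $1+v$ with probability at most $2e^{-v^2/2}$. By Theorem~\ref{thm:entropy}, the families $\cV_{n,m}$ have $1/n$-nets with $\exp(C\log^3n)$ members in total. A union bound, together with $\|u\|\le n$, gives \eqref{eq:dist}. At a local minimum with $P=\mu(\theta)$, we have $T(P)\in\cV_{n,r}$ by Lemma~\ref{lem:generic}, and $\cL(\theta)=\dist(u,T(P))^2$ by \eqref{eq:crit}.
\end{proof}

\section{Construction of local minima}\label{sec:construction}

In this section we prove Theorem~\ref{thm:lower}. We fix $s\asymp\log^2n$ real points and vary the multiplicities of roots placed near them. For each multiplicity pattern, the existence of a local minimum follows from a condition on $3s$ linear functionals of $u$. The condition is unlikely, but there are many patterns, and their functionals are almost uncorrelated.

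Let $\delta\in(0,\frac1{10})$ be a small absolute constant, to be fixed at the end. The constants $C$ do not depend on $\delta$. We take $n=(k-1)L$ large in terms of $\delta$, $k$ and $\alpha$. Put
\[
A=n^\delta,\qquad s=\lfloor\log^2A\rfloor,\qquad\Lambda=\lfloor\sqrt n\rfloor,\qquad a_i=\tanh(i/\log A)\quad(1\le i\le s).
\]
The points $a_i$ are equally spaced in the hyperbolic metric, like Newman's nodes in rational approximation \cite{Newman}. A \emph{pattern} is one of the $\Lambda^s$ vectors
\[
\lambda=(\lambda^0_1,\lambda^0_2,0,\dots,0)+2\nu,\qquad\nu\in\{\Lambda+1,\dots,2\Lambda\}^s .
\]
For odd $k$ we take $\lambda_1^0=\lambda_2^0=\lfloor\alpha L/2\rfloor$. For even $k$ we take $\lambda_1^0=\lfloor L/2\rfloor$ and $\lambda_2^0=\lceil L/2\rceil$. In both cases $\lambda_i\ge\sqrt n$ and $|\lambda|:=\sum_i\lambda_i=(\alpha+o(1))L<n$.

For $\tau\in\RR^s$ with $\|\tau\|\le1$ we put $t_i=a_i+\tau_i/\lambda_i$. We have $1-a_s\ge A^{-2}$, and consecutive terms of $0,a_1,\dots,a_s$ differ by at least $A^{-3}$. Since $|t_i-a_i|\le A^{-5}$, it follows that $0<t_1<\dots<t_s\le1-A^{-3}$. Let
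\[
g_t=\prod_{i=1}^s(z-t_i)^{\lambda_i},\qquad V_t=g_tR_{n-|\lambda|},\qquad P_t=\Pi_{V_t}u,\qquad E(t)=\|u-P_t\|^2 .
\]

\subsection{A criterion for local minimality}

\begin{lemma}\label{lem:criterion}
Suppose that $t$ is a local minimum of $E$. Suppose also that, for all $i$, the root $t_i$ of $P_t$ has multiplicity exactly $\lambda_i$, and
\[
D_i:=\big\langle u-P_t,\;P_t/(z-t_i)^2\big\rangle>0 .
\]
Then $P_t=\mu(\theta)$ for a local minimum $\theta$ of $\cL$ at which $t_i$ is a root of $\lambda_i$ filters.
\end{lemma}

\begin{proof}
Write $P_t=g_th$. We first distribute the roots of $g_t$ among the layers. List $2\nu_i$ copies of each $t_i$ in increasing order, and pair the $j$-th entry with the $(j+|\nu|)$-th. Since $|\nu|>8\Lambda$, no pair consists of equal roots or equals $\{t_1,t_2\}$. There are $|\nu|=o(L)$ pairs. For odd $k$, give both $t_1$ and $t_2$ to each of $\lambda_1^0$ layers, and give one pair to each of $|\nu|$ other layers. For even $k$, give $t_1$ to $\lambda_1^0$ layers and $t_2$ to the others. Then add each pair to a separate layer whose root does not occur in that pair.

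In both cases the unused degree of every layer is even and non-negative. The form $h$ has even degree, so it is a product of real quadratic forms. We use these to fill the layers, which defines $\theta$. Since $h(t_i)\ne0$, each $t_i$ is a simple root of $\lambda_i$ filters.

Simple real roots stay real under perturbation. So for $\theta'$ near $\theta$ we have
\[
\mu(\theta')=h'\prod_{i}\prod_{j=1}^{\lambda_i}(z-t_{ij}),
\]
with real $t_{ij}$ near $t_i$ and $h'$ near $h$. Let $t'_i$ be the mean of the $t_{ij}$. Put $v_i=\sum_j(t_{ij}-t_i')^2$ and $P'=g_{t'}h'\in V_{t'}$. Expanding in the elementary symmetric functions of the $t_{ij}-t'_i$ gives
\[
\mu(\theta')=P'-\frac12\sum_iv_i\,\frac{P'}{(z-t_i')^2}+O\Big(\big(\textstyle\sum_iv_i\big)^{3/2}\Big).
\]
Here $n$ is fixed and $\theta'\to\theta$. Therefore
\[
\cL(\theta')=\|u-P'\|^2+\sum_iv_i\,(D_i+o(1))\ge E(t')\ge E(t)=\cL(\theta).\qedhere
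\]
\end{proof}

\begin{example}\label{ex:truncate}
The conditions are easy to interpret for a single root $t=0$ of multiplicity $\lambda$. Write $u=\sum_jc_jz^j$. Then $P_0$ is the truncation $\sum_{j\ge\lambda}c_jz^j$. It meets the conditions when $c_{\lambda-1}=0$ and $0<c_{\lambda-2}/c_\lambda<1$. The non-global minimum in \cite[Example~5.10]{KMMT}, where $u=z^3+z^2+z/10+1/10$, is a perturbation of this situation with $\lambda=2$. We next find the analogs of the three coefficients $c_\lambda,c_{\lambda-1},c_{\lambda-2}$ for many roots.
\end{example}

\subsection{Coordinates from Blaschke products}

Let $\cH$ be the Hardy space of power series with real square-summable coefficients. It contains $R_n$ isometrically, and we write $\pi_n$ for the projection onto $R_n$. Put
\[
b_i=\frac{z-t_i}{1-t_iz},\qquad b=\prod_ib_i,\qquad B=\prod_ib_i^{\lambda_i}.
\]
These functions have modulus one on the unit circle. For such a product $\Theta$, let $\cK_\Theta$ be the orthogonal complement of $\Theta\cH$ in $\cH$; see \cite{GMR} for these model spaces. The function $1/(1-t_iz)$ represents evaluation at $t_i$. The space $\cK_b$ has the two bases $\{1/(1-t_iz)\}$ and $\{b/(z-t_i)\}$. Both have Gram matrix $\Gamma(t)=(1/(1-t_it_l))_{i,l}$. Consequently the families
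\[
\phi^0_i=\frac{B}{1-t_iz},\qquad\phi^1_i=\frac{B}{z-t_i},\qquad\phi^2_i=\frac{B}{b\,(z-t_i)}\qquad(1\le i\le s)
\]
are bases of $B\cK_b$, $Bb^{-1}\cK_b$ and $Bb^{-2}\cK_b$, each with Gram matrix $\Gamma(t)$. These three subspaces of $\cK_{Bb}$ are mutually orthogonal. We write $\Gamma=\Gamma(a)$.

\begin{lemma}\label{lem:hardy}
\begin{enumerate}
\item[a)] The eigenvalues of $\Gamma$ lie in $[A^{-7},A^3]$, and $\mathbf 1^\top\Gamma^{-1}\mathbf 1\le1$.
\item[b)] For all patterns and all $\|\tau\|\le1$, every $\phi\in\cK_{Bb}$ satisfies $\|\phi-\pi_n\phi\|\le e^{-n^{1/3}}\|\phi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $t=a$. The trace of $\Gamma$ is at most $sA^2\le A^3$. The basis of $\cK_b$ dual to $\{1/(1-a_iz)\}$ is $\{b/(b'(a_i)(z-a_i))\}$. So $(\Gamma^{-1})_{ii}=(1-a_i^2)\prod_{l\ne i}b_l(a_i)^{-2}$. We have $|b_l(a_i)|=\tanh(|i-l|/\log A)$ and $\int_0^\infty\log\coth v\,dv=\pi^2/8$. Hence $\prod_{l\ne i}|b_l(a_i)|\ge A^{-\pi^2/4}$, and the trace of $\Gamma^{-1}$ is at most $A^7$. Finally, $\mathbf 1^\top\Gamma^{-1}\mathbf 1$ is the squared norm of the projection of the constant function $1$ onto $\cK_b$.

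b) Let $\Theta=Bb$ and $\varepsilon=n^{-1/2}$. On $|z|=1+\varepsilon$ we have $|b_i|\le1+\varepsilon(1+t_i)/(1-t_i-\varepsilon t_i)$. Since $t_1,t_2=o(1)$ and $L\le n/2$, on that circle
\[
\log|\Theta|\le\varepsilon\big((\alpha+o(1))L+CsA^3\Lambda\big)\le(\alpha/2+o(1))\sqrt n .
\]
As $\alpha<2$, Cauchy's estimates for the coefficients give $\|\Theta-\pi_n\Theta\|_\infty\le e^{-n^{1/3}}$. Let $f\in z^{n+1}\cH$. On the unit circle, the function $\Theta\,\overline{\pi_n\Theta}\,f$ belongs to $\Theta\cH$ and lies within $e^{-n^{1/3}}\|f\|$ of $f$. So $|\langle\phi,f\rangle|\le e^{-n^{1/3}}\|\phi\|\|f\|$, which is the claim.
\end{proof}

Define $U_\lambda(\tau)=(U^0,U^1,U^2)\in\RR^{3s}$ by $U^j_i=\langle u,\phi^j_i\rangle$. Let $\gamma=A^{-C_1}$, where $C_1$ is a large absolute constant, and let
\[
U^*=(\mathbf 1,\,0,\,\gamma\mathbf e),\qquad\mathbf e_i=(-1)^{s-i}.
\]
We call a pattern \emph{good} if $\|U_\lambda(0)-U^*\|\le\gamma^3$. This is the analog of the condition in Example~\ref{ex:truncate}.

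\begin{proposition}\label{prop:good}
With probability tending to one, every good pattern admits $\tau$ with $\|\tau\|<\gamma^2$ at which the hypotheses of Lemma~\ref{lem:criterion} hold.
\end{proposition}

\begin{proof}
In this proof the constants $C$ do not depend on $C_1$.

\emph{Uniform bounds.} We have
\begin{equation}\label{eq:dB}
\partial_{\tau_l}B=B\cdot\Big(\frac{z}{1-t_lz}-\frac1{z-t_l}\Big).
\end{equation}
So all partial derivatives of $\phi^j_i$ in $\tau$ of order at most three are bounded by $A^C$ on the unit circle. Each first or second partial derivative of $U^j_i$ is therefore a centered normal variable of standard deviation at most $A^C$. It exceeds $A^{C+1}$ in modulus with probability at most $2e^{-A^2/2}$. Take a union bound over all patterns and a $1/n$-net of the unit ball, which involves $\exp(C\log^3n)$ events. Between net points, use the third derivatives and $\|u\|\le n$. Thus, with probability tending to one, $\|u\|\le n$ and all first and second derivatives of all $U_\lambda$ are at most $A^C$ on the unit ball. We assume this from now on.

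\emph{Exact formulas.} Since $V_t=R_n\cap B\cH$, the orthogonal complement of $V_t$ in $R_n$ is $\pi_n\cK_B$. Write $u-P_t=\pi_n\zeta$ with $\zeta\in\cK_B$, and $P_t=Bf$ with $f\in\cH$. Put $\tilde U^j_i=\langle P_t+\zeta,\phi^j_i\rangle$. By Lemma~\ref{lem:hardy}~b), the difference $P_t+\zeta-u=\zeta-\pi_n\zeta$ has norm at most $2ne^{-n^{1/3}}$. So $\|\tilde U-U\|\le\gamma^4$. By orthogonality,
\[
\tilde U^0_i=f(t_i),\qquad\tilde U^1_i=\langle\zeta,\phi^1_i\rangle,\qquad\tilde U^2_i=\langle\zeta,\phi^2_i\rangle .
\]
Differentiating $E(t)=\min_h\|u-g_th\|^2$ gives $\partial_{\tau_i}E=2\langle u-P_t,P_t/(z-t_i)\rangle$. The second argument lies in $R_n$, so we may replace $u-P_t$ by $\zeta$. Modulo $B\cH$, that argument equals $f(t_i)\phi^1_i$. Hence
\begin{equation}\label{eq:gradE}
\partial_{\tau_i}E=2\,\tilde U^0_i\,\tilde U^1_i .
\end{equation}
If $\tilde U^1=0$, then $\zeta$ is orthogonal to $Bb^{-1}\cH$. Modulo that space, $P_t/(z-t_i)^2$ equals $b'(t_i)f(t_i)\phi_i^2$. Hence
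\begin{equation}\label{eq:D}
D_i=b'(t_i)\,\tilde U^0_i\,\tilde U^2_i\qquad\text{if }\tilde U^1=0 .
\end{equation}
The sign of $b'(t_i)$ is $\mathbf e_i$.

\emph{Linearization.} By \eqref{eq:dB} and partial fractions, at $\tau=0$ we have
\[
\partial_{\tau_l}\phi^1_i=\Gamma_{il}\,\phi^0_l+a_i\Gamma_{il}\,\phi^1_i-\Big(1-\frac{1_{i=l}}{\lambda_i}\Big)\frac{B}{(z-a_i)(z-a_l)} .
\]
The last function lies in $Bb^{-2}\cH$ and is orthogonal to $B\cH$. So it is a linear combination of the families $\phi^1$ and $\phi^2$. By Lemma~\ref{lem:hardy}~a), the coefficients are at most $A^C$. For a good pattern it follows that $\partial_{\tau_l}U^1_i(0)=\Gamma_{il}+O(A^C\gamma)$. Taylor's formula now gives, for $\|\tau\|\le\gamma^2$,
\[
\tilde U^0=\mathbf 1+O(A^C\gamma^2),\qquad\tilde U^1=\Gamma\tau+O(A^C\gamma^3),\qquad\tilde U^2=\gamma\mathbf e+O(A^C\gamma^2).
\]
By \eqref{eq:gradE}, on the sphere $\|\tau\|=\gamma^2$ we have $\tau^\top\nabla_\tau E\ge2A^{-7}\gamma^4-A^C\gamma^5$. This is positive for $C_1$ large. So $E$ attains its minimum over the ball at an interior point. There $f(t_i)=\tilde U_i^0>0$, so the multiplicities are exact. Moreover, \eqref{eq:gradE} forces $\tilde U^1=0$. Since $\tilde U_i^2$ has sign $\mathbf e_i$, formula \eqref{eq:D} gives $D_i>0$.
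\end{proof}

\subsection{Correlations between patterns}

From now on $\tau=0$. We write $\phi^j_{i,\lambda}$ to indicate the pattern. Let $\hat\Gamma$ be the block diagonal matrix with three blocks $\Gamma$, and let
\[
\mathcal C(\lambda,\lambda')=\hat\Gamma^{-1/2}\big(\langle\phi^j_{i,\lambda},\phi^{j'}_{l,\lambda'}\rangle\big)\hat\Gamma^{-1/2}\in\RR^{3s\times3s}.
\]
Let $r(\lambda,\lambda')$ be the number of its singular values that exceed $1/A$.

\begin{proposition}\label{prop:rank}
Let $\delta$ be small enough, and let $\lambda,\lambda'$ be independent uniformly random patterns. Then $\PP\big(r(\lambda,\lambda')>72(p-1)\big)\le n^{-p/3}$ for every integer $p\ge1$.
\end{proposition}

To prove this we bound the minors of certain oscillatory integrals. Write $b_i(e^{\ii\omega})=e^{\ii\psi_i(\omega)}$, where $\psi_i$ maps $[0,\pi]$ onto itself. Its derivative is the Poisson kernel
\[
\psi_i'(\omega)=\frac{1-a_i^2}{1+a_i^2-2a_i\cos\omega}\le2A^2 .
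\]
For a measurable function $\chi$ with $|\chi|\le1$ and for $\eta\in\ZZ^s$, define the $s\times s$ matrix
\[
M_\chi(\eta)_{il}=\int_0^\pi\psi'_i(\omega)\,\psi'_l(\omega)\,\chi(\omega)\,e^{\ii\eta\cdot\psi(\omega)}\,d\omega .
\]

\begin{lemma}\label{lem:minors}
Let $\eta\in\ZZ^s$ have independent coordinates, each of which takes any given value with probability at most $1/\Lambda$. Then every $p\times p$ minor $\Delta$ of $M_\chi(\eta)$ satisfies $\EE|\Delta|^2\le(A^C/\Lambda)^p$.
\end{lemma}

\begin{proof}
Let the minor have rows $I$ and columns $I'$. Expanding the determinant (Andr\'eief's identity) gives
\[
\Delta=\int_{0<\omega_1<\dots<\omega_p<\pi}\det\big(\psi_i'(\omega_j)\big)_{i\in I,j}\,\det\big(\psi_l'(\omega_j)\big)_{l\in I',j}\,\prod_{j=1}^p\chi(\omega_j)e^{\ii\eta\cdot\psi(\omega_j)}\,d\omega .
\]
The first determinant is the Jacobian of the map $\Psi(\omega)=\big(\sum_j\psi_i(\omega_j)\big)_{i\in I}$.

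We show that $\Psi$ is a diffeomorphism onto its image, by a classical argument for Chebyshev systems \cite{KS}. By partial fractions, the $\psi'_i$ with $i\in I$ span the functions $q(\cos\omega)/\prod_{i\in I}(1+a_i^2-2a_i\cos\omega)$ with $\deg q<p$. A non-zero such function has fewer than $p$ zeros in $(0,\pi)$, so the Jacobian does not vanish. Suppose that $\Psi(\omega)=\Psi(\omega')$. Then the step function
\[
v\mapsto\#\{j\colon\omega_j>v\}-\#\{j\colon\omega'_j>v\}
\]
is orthogonal to this span. It is integer-valued, vanishes near $0$ and $\pi$, and has total variation at most $2p$. So it changes sign at most $p-1$ times. Choosing $q$ with the same sign changes shows that the step function is zero. Hence $\omega=\omega'$.

Condition on the coordinates of $\eta$ outside $I$, and substitute $v=\Psi(\omega)$. We obtain
\[
\Delta=\int_{[0,p\pi]^p}\varphi(v)\,e^{\ii\eta_I\cdot v}\,dv,
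\]
where $\varphi$ does not depend on $\eta_I$ and $|\varphi|\le p!\,(2A^2)^p$. The periodization of $\varphi$ modulo $2\pi\ZZ^p$ is bounded by $p^p\sup|\varphi|\le A^{Cp}$, because $p\le s\le A$. Parseval's identity gives $\sum_{\eta_I\in\ZZ^p}|\Delta|^2\le A^{Cp}$. Each value of $\eta_I$ has probability at most $\Lambda^{-p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
On the upper half circle we have
\[
\frac1{1-a_iz}=\frac{1-a_i\bar z}{1-a_i^2}\,\psi_i',\qquad\frac1{z-a_i}=\frac{\bar z-a_i}{1-a_i^2}\,\psi_i' .
\]
Also $\langle f_1,f_2\rangle=\frac1\pi\operatorname{Re}\int_0^\pi f_1\overline{f_2}\,d\omega$. Expand each of the nine blocks of inner products into four terms. This writes $\mathcal C(\lambda,\lambda')$ as the real part of a sum of $36$ matrices $Q_1M_\chi(\lambda-\lambda')Q_2$. The functions $\chi$ are monomials in $z^{\pm1}$ and $b^{\pm1}$. The real matrices $Q_1,Q_2$ have norm at most $A^C$. Neither depends on the patterns.

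Hence there is an absolute constant $C_2$ with the following property. If the $p$-th singular value of each $M_\chi(\lambda-\lambda')$ is at most $A^{-C_2}$, then $\mathcal C(\lambda,\lambda')$ is within $1/A$ of a matrix of rank at most $72(p-1)$. In that case $r(\lambda,\lambda')\le72(p-1)$. For $p>s$ there is nothing to prove.

By the Cauchy--Binet formula, the $2p$-th power of the $p$-th singular value is at most the sum of $|\Delta|^2$ over all $p\times p$ minors. There are at most $s^{2p}$ of these. Lemma~\ref{lem:minors} applies to $\eta=\lambda-\lambda'$. By Markov's inequality, the probability in question is at most $36(s^2A^{C+2C_2}/\Lambda)^p$. For small $\delta$ this is at most $n^{-p/3}$.
\end{proof}

\subsection{The second moment}

\begin{proposition}\label{prop:many}
For small enough $\delta$, there are at least $n^{s/3}$ good patterns with probability tending to one.
\end{proposition}

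\begin{proof}
Extend the coefficients of $u$ to an infinite sequence of independent standard normal variables. Let $\hat U_\lambda$ be the vector of its pairings with the $\phi^j_{i,\lambda}$. By Lemma~\ref{lem:hardy}~b), $\EE\|\hat U_\lambda-U_\lambda(0)\|^2\le A^Ce^{-2n^{1/3}}$. So with probability tending to one, $\|\hat U_\lambda-U_\lambda(0)\|\le\gamma^4$ for all patterns.

The vectors $Z_\lambda=\hat\Gamma^{-1/2}\hat U_\lambda$ are standard Gaussian in $\RR^{3s}$, with cross-covariances $\mathcal C(\lambda,\lambda')$. Put $Z^*=\hat\Gamma^{-1/2}U^*$. By Lemma~\ref{lem:hardy}~a) we have $\|Z^*\|^2\le2$. By the same lemma, it suffices to find $n^{s/3}$ patterns with $\|Z_\lambda-Z^*\|\le\gamma^4$.

Let $\varepsilon=\gamma^5$, and let $F$ be the density of $N(Z^*,\varepsilon^2I)$ with respect to $N(0,I)$. In any orthonormal coordinates, $F$ is a product of $3s$ functions
\[
F_\beta(v)=\varepsilon^{-1}\exp\Big(\frac{v^2}2-\frac{(v-\beta)^2}{2\varepsilon^2}\Big),\qquad\beta^2\le2 .
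\]
Each has Gaussian mean one and supremum $\varepsilon^{-1}\exp(\beta^2/(2-2\varepsilon^2))\le3/\varepsilon$.

Fix $\lambda,\lambda'$ and use the singular vectors of $\mathcal C(\lambda,\lambda')$ as coordinates. Then $\EE[F(Z_\lambda)F(Z_{\lambda'})]$ is a product of $3s$ terms $\EE[F_\beta(v)F_{\beta'}(v')]$. In each term, $v$ and $v'$ are standard normal and their correlation $\rho$ is a singular value. Every term is at most $3/\varepsilon$. If $\rho\le1/A$, the density of $(v,v')$ with respect to two independent standard normal variables is
\[
\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho vv'-\rho^2(v^2+v'^2)}{2(1-\rho^2)}\Big)\le\frac{e^{\rho(v^2+v'^2)/2}}{\sqrt{1-\rho^2}} .
\]
The term is the mean of this density under $N(\beta,\varepsilon^2)\otimes N(\beta',\varepsilon^2)$. So it is at most $e^{C\rho}$. Therefore
\[
\EE[F(Z_\lambda)F(Z_{\lambda'})]\le e^{Cs/A}\,(3/\varepsilon)^{r(\lambda,\lambda')}.
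\]

Recall that $\varepsilon=n^{-5C_1\delta}$. We now fix $\delta$ so small that Proposition~\ref{prop:rank} holds and $(3/\varepsilon)^{72}\le n^{1/6}$ for large $n$. Let $\bar F$ be the average of $F(Z_\lambda)$ over all patterns. Then $\EE\bar F=1$, and
\[
\EE\bar F^2\le e^{Cs/A}\Big(1+\sum_{p\ge1}n^{-p/3}(3/\varepsilon)^{72p}\Big)=1+o(1).
\]
So $\bar F\to1$ in probability.

Consider the contribution to $\bar F$ of the patterns with $\|Z_\lambda-Z^*\|>\gamma^4$. Its expectation is the probability that an $N(0,\varepsilon^2I)$ vector has norm above $\gamma^4$. This is at most $3s\gamma^2=o(1)$. Hence, with probability tending to one, the remaining patterns contribute at least $\frac12$. Since $F\le(3/\varepsilon)^{3s}$, there are at least $\frac12\Lambda^s(\varepsilon/3)^{3s}\ge n^{s/3}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Propositions~\ref{prop:good} and~\ref{prop:many} and Lemma~\ref{lem:criterion}, with probability tending to one at least $n^{s/3}$ patterns yield a local minimum. Its end-to-end filter $P_t$ has a root $t_i$ of multiplicity exactly $\lambda_i$ for each $i$, and this root is shared by $\lambda_i\ge\sqrt L$ layers. This gives b). Its loss is $\dist(u,V_t)^2$, which equals $|\lambda|+o(L)$ by \eqref{eq:dist}. This gives a).

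By Theorem~\ref{thm:collapse}, each $P_t$ has at most $C\log^2n$ distinct real roots. The pattern is determined by $P_t$ and the choice of $t_1,\dots,t_s$ among them. So each end-to-end filter arises from at most $(C\log^2n)^s$ patterns. We obtain at least $n^{s/4}\ge\exp(c\log^3L)$ distinct ones. The matching upper bound on $\cN$ is Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}

We showed that the real roots of a deep LCN collapse onto polylogarithmically many values at every local minimum. For filters of size two, the layers themselves collapse onto logarithmically many filters at every non-zero critical point. No regularization or special initialization is involved. The cause is that real roots have few effective degrees of freedom, while each distinct root adds an optimality condition. The same mechanism bounds the number of local minima. For a Gaussian target and filter size at least three, the logarithm of that number has exact order $\log^3L$.

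Several questions remain. For odd filter sizes the global minimum generically has no repeated roots, and we have not determined how likely gradient flow from a random initialization is to avoid the other minima. For filter size two we have no matching lower bound on the number of local minima. Our bounds also say nothing about exponentially ill-conditioned inner products such as the Bombieri norm. Finally, it would be interesting to know whether collapse persists in depthwise convolutions with nonlinear activations, or for higher-dimensional filters.

\end{document}
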